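# Profiling the Algorithmic Pareto Front of Spherical Spin Glasses With Multi-Objective Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers of Pareto fronts are meant for high-dimensional non-convex problems, but little is known about which trade-offs they reach there. We study multi-objective Langevin dynamics (MOO-LD) and a variant that adds small random signs to its weights. For objectives with dimension-free bounds on three derivatives, we prove that the variant keeps pace, with dimension-free probability, with every smooth path in objective space that is not blocked by a degenerate or nearly stable Pareto stationary point.

We apply this to non-degenerate Gaussian spin-glass losses without external field, traded against the squared norms of blocks of variables. In high dimension and at any fixed accuracy, a dimension-free number of gradient steps dominates an explicit front, which is in general non-convex. With one loss or one block, no algorithm that is Lipschitz in the data can pass this front. With one block and independent losses that have full replica symmetry breaking, it is the global Pareto front. With one loss and one block, a single run of unmodified MOO-LD sweeps all of it. The constants are large and not explicit.

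## 1 Introduction

Profiling a Pareto front means producing solutions for all the best trade-offs among several objectives. Liu, Tong and Liu [14] proposed to do so by sampling, with no preference vectors. Their MOO-LD algorithm follows the multiple gradient descent direction and adds Gaussian noise. For strongly convex objectives they proved that its samples are nearly Pareto stationary. Their Appendix G attributes its weak empirical performance partly to non-convexity, and leaves open how to improve it for high-dimensional non-convex problems.

Stationarity says little in that regime, since a stationary point can be far from the front. The global front may also be out of reach of efficient algorithms. We therefore ask:

*Can a preference-free Langevin method find all the trade-offs that specialized algorithms can find, at a gradient cost that does not grow with the dimension?*

Spherical spin glasses are a standard model of high-dimensional non-convex optimization, and the exact limit of a broad class of algorithms is known for them [7, 8]. We answer the question positively in this model, through a theorem that holds for general objectives.

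- **General objectives (Theorem 3.1).** We add a small random jitter to the weights of MOO-LD. With probability bounded below independently of the dimension, the iterates then keep pace with any path in objective space that meets no obstacle of two explicit kinds. The algorithm is not told the path.
- **The whole front (Theorem 3.2).** For any fixed number of correlated spin-glass losses and block norms, a bounded number of runs of bounded length approximately dominates every point of an explicit region.
- **Optimality (Theorem 3.3).** With one loss or one block, Lipschitz algorithms cannot improve on this region. Under a concavity condition on independent losses over one block, no point of the unit ball improves on it.
- **The original algorithm (Theorem 3.4).** For one loss against the squared norm, no jitter and no restarts are needed. One run at constant temperature traverses the front.

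## 2 Background

**Normalization.** On $\mathbb R^d$ we use $\langle x,y\rangle=\frac1d\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. Gradients and Hessians are taken for this inner product, and $\operatorname{tr}$ is the trace divided by $d$. Vectors of fixed size carry the Euclidean norm $|\cdot|$, and inequalities between them hold coordinatewise.

**Multiple gradient descent.** We minimize $F=(f_1,\dots,f_n)$. Write $f_a=\sum_ia_if_i$ and let $\Delta_n$ be the probability simplex. Following [3, 4], set
$$\lambda^*(x)\in\arg\min_{\lambda\in\Delta_n}\|\nabla f_\lambda(x)\|,\qquad g^*(x)=\nabla f_{\lambda^*(x)}(x).$$
Optimality of $\lambda^*$ gives
$$\langle\nabla f_i(x),g^*(x)\rangle\ge\|g^*(x)\|^2\quad\text{for all }i.\tag{1}$$

**MOO-LD with jitter.** Given a step size $\eta$, a temperature $\alpha$ and a jitter level $\beta$, put $\delta=\alpha\eta$ and iterate
$$x_{k+1}=x_k-\eta g^*(x_k)+\sqrt{2\delta}\,\zeta_k+\beta\sqrt\delta\sum_{i=1}^n\omega_{k,i}\nabla f_i(x_k).\tag{2}$$
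The $\zeta_k\sim N(0,I_d)$ and the uniform signs $\omega_{k,i}$ are independent. A run stops at the first iterate with $\|x_k\|>2$.

For $\beta=0$, this is exactly MOO-LD for the objectives $d\cdot f_i$ in the usual Euclidean geometry. The last term perturbs the weights and needs no further gradients. We add it because $\zeta_k$ produces random fluctuations of the objectives of order only $d^{-1/2}$.

## 3 Profiling Non-Convex Fronts in High Dimension

### 3.1 General Objectives

**Assumption 1.** On $\{\|x\|\le3\}$, each $f_i$ is $C^3$. Its absolute value and the operator norms of its first three derivatives are at most $L$.

Fix $\sigma>0$. We use three notions.

- A symmetric $d\times d$ matrix is *$\sigma$-unstable* if at least $\sigma d$ of its eigenvalues are at most $-\sigma$.
- A point $x$ is *$\sigma$-nondegenerate* if $\|\nabla f_a(x)\|\ge\sigma|a|$ whenever $\sum_ia_i=0$. This is quantitative affine independence of the gradients.
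- A pair $(x,\lambda)$ with $\|x\|\le2$ and $\lambda\in\Delta_n$ is a *$\sigma$-contact* with $y\in\mathbb R^n$ if
$$F(x)\le y+\sigma\mathbf 1,\qquad\lambda\cdot F(x)\ge\lambda\cdot y-\sigma,\qquad\|\nabla f_\lambda(x)\|\le\sigma.$$

A contact is thus an approximately Pareto stationary point that attains $y$ with almost no slack in the objectives that carry weight.

A path $y:[0,1]\to\mathbb R^n$ is *$\sigma$-clear* if, for every $t$ and every $\sigma$-contact $(x,\lambda)$ with $y(t)$:

1. $x$ is $\sigma$-nondegenerate; and
2. either $\lambda\cdot\dot y(t)\ge0$, or $\nabla^2f_\lambda(x)$ is $\sigma$-unstable.

The weight $\lambda$ is the normal to a local front. A clear path may therefore pass below local fronts made of saddles, and it may meet stable ones as long as it does not head below them.

**Theorem 3.1.** *Fix $n,L,\sigma,\epsilon$. There are $\theta_0,C_0>0$ such that the following holds for all $\eta,\beta\in(0,\theta_0]$, all $\alpha\in(0,\alpha_0(\eta,\beta)]$ and all $d\ge d_0(\eta,\beta,\alpha)$.*

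*Let $F$ satisfy Assumption 1. Let $y$ be a $\sigma$-clear $C^2$ path whose coordinates and their first two derivatives are bounded by $L$. Suppose $\|x_0\|\le2$ and $F(x_0)\le y(0)$. Then with probability at least $\frac14e^{-C_0/\beta^2}$, every iterate of (2) with $k\le1/\delta$ satisfies*
$$F(x_k)\le y(k\delta)+\epsilon\mathbf 1.$$

The same parameters work for all such paths. This is what allows one algorithm to profile a whole front.

The mechanism is a balance between heating and dissipation. The noise raises $f_i$ by $\delta\operatorname{tr}\nabla^2f_i$ per step. Over $1/\delta$ steps this is a change of order one, so it cannot be treated as an error term. Lemma A.1 shows that near a nondegenerate stationary point the descent term removes at least the $\lambda^*$-average of this heating. Motion along a local front is then free to leading order. The same estimate shows that the dynamics cannot linger where the weighted Hessian is unstable.

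### 3.2 Spin-Glass Objectives

Partition the coordinates into $r$ blocks $I_s$ with $|I_s|/d\to w_s>0$. Let $s(j)$ be the block of coordinate $j$. Let $x^{(s)}$ be $x$ with the coordinates outside $I_s$ set to zero, and put $q_s(x)=\|x^{(s)}\|^2$. Define $m$ random losses $H=(H_1,\dots,H_m)$ by
$$H(x)=\sum_{p=2}^Pd^{-\frac{p+1}2}\sum_{j_1,\dots,j_p}T_{s(j_1)\dots s(j_p)}\,G_{j_1\dots j_p}\,x_{j_1}\cdots x_{j_p}.$$
The $G_{j_1\dots j_p}\sim N(0,I_m)$ are independent. The $T_{s_1\dots s_p}$ are fixed $m\times m$ matrices, unchanged when the indices are permuted. The law of $H$ is described by the matrix-valued polynomial
$$\xi(q)=\sum_{p=2}^P\sum_{s_1,\dots,s_p}T_{s_1\dots s_p}T_{s_1\dots s_p}^\top\,q_{s_1}\cdots q_{s_p},$$
through $\mathbb E\,H(x)H(x')^\top=\frac1d\,\xi\big((\langle x^{(s)},x'^{(s)}\rangle)_s\big)$. The $n=m+r$ objectives are
$$F=(H_1,\dots,H_m,q_1,\dots,q_r),$$
and we split weights accordingly as $\lambda=(\mu,\nu)$.

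**Assumption 2.** For every $s$ and every nonzero $q\ge0$, the matrices $\partial_s\xi(q)$ and $\partial_s^2\xi(q)$ are positive definite.

For one block this only says that $\xi(1)$ is positive definite. In general it holds whenever all the quadratic coefficients $T_{ss'}$ are invertible.

For $q,v\in\mathbb R_+^r$ and $\mu\in\mathbb R^m$, let
$$\Xi_s(q,v)=w_sv_s\sum_{s'}v_{s'}\,\partial_s\partial_{s'}\xi(q),\qquad\mathsf e(q,v,\mu)=\sum_s\sqrt{\mu^\top\Xi_s(q,v)\mu}.$$
A *schedule* is a nondecreasing $C^1$ map $\Phi:[0,1]\to\mathbb R_+^r$ with $\Phi(0)=0$ and $\sum_s\Phi_s(1)\le1$. The seminorm
$$E_\Phi(\mu)=\int_0^1\mathsf e(\Phi(t),\Phi'(t),\mu)\,dt$$
is the support function of a symmetric compact convex set $\mathcal K_\Phi\subset\mathbb R^m$. Define
$$\mathcal A=\{(e,\Phi(1)):\ \Phi\text{ a schedule},\ e\in\mathcal K_\Phi\}.$$
This set is bounded, by the Cauchy–Schwarz inequality. For $m=1$, $E_\Phi$ is the functional of Huang and Sellke [8]. For $r=1$ it depends only on the endpoint:
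$$E_\Phi(\mu)=\int_0^{\Phi(1)}\sqrt{\mu^\top\xi''(q)\mu}\,dq.\tag{3}$$

**Theorem 3.2.** *Under Assumption 2, for every $\epsilon>0$ there are $q_0,\eta,\alpha,\beta>0$ and integers $N,R$, all independent of $d$, with the following property. Perform $R$ independent runs of (2), each of at most $N$ steps, from $x_0\sim N(0,q_0I_d)$. For all large $d$, with probability at least $1-\epsilon$, every $z\in\mathcal A$ has an iterate $x$ with $F(x)\le z+\epsilon\mathbf 1$.*

Discarding dominated iterates, as is done in [14], preserves this conclusion.

### 3.3 Optimality

Fix a budget $a\in(0,\infty)^r$ with $\sum_sa_s\le1$. A *Lipschitz algorithm* maps the array $G$ to a point $\hat x$ with $q(\hat x)\le a$. Its Lipschitz constant, for the unnormalized Euclidean norms, must be bounded independently of $d$. Up to modification on an exponentially unlikely event, the class contains gradient descent, approximate message passing and reflected Langevin dynamics run for bounded time [7].

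**Theorem 3.3.** *Under Assumption 2, for every $\epsilon>0$ each of the following holds with probability tending to one.*

1. *If $m=1$ or $r=1$, the output $\hat x$ of any given Lipschitz algorithm with budget $a$ satisfies $H(\hat x)\ge e-\epsilon\mathbf 1$ for some $(e,a)\in\mathcal A$. For general $m,r$ and any fixed $\mu\in\Delta_m$, it satisfies $\mu\cdot H(\hat x)\ge\inf_{(e,a)\in\mathcal A}\mu\cdot e-\epsilon$.*
2. *Suppose $r=1$, $\xi$ is diagonal, and each $(\xi_{ii}'')^{-1/2}$ is concave on $(0,1]$. Then every $x$ with $\|x\|\le1$ satisfies $F(x)\ge z-\epsilon\mathbf 1$ for some $z\in\mathcal A$.*

When $m=1$ or $r=1$, we accordingly call the Pareto front of $\mathcal A$ the *algorithmic Pareto front*.

The concavity in Claim 2 is the condition for full replica symmetry breaking [19]. It holds, for example, for $\xi_{ii}(q)=q^2+c_iq^4$ with $0\le c_i\le1/12$. In that setting, Theorems 3.2 and 3.3 show that the iterates approximately dominate every point of the unit ball. They profile the global front of a non-convex problem with a number of gradient evaluations independent of $d$.

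### 3.4 MOO-LD Without Jitter

For $m=r=1$, the algorithmic front is the curve $H=-E(q)$, where $E(q)=\int_0^q\sqrt{\xi''(u)}\,du$. Unless $H$ is quadratic, this curve is strictly concave. A weighted sum of the two objectives is then minimized over it only at an endpoint.

**Theorem 3.4.** *Let $m=r=1$, $\xi\ne0$ and $\beta=0$. For every $\epsilon>0$ there are $q_0,\eta,\alpha>0$ and $N$, independent of $d$, such that one run from $x_0\sim N(0,q_0I_d)$ has the following property with probability tending to one. For every $q\in[0,1]$, some $k\le N$ satisfies*
$$\|x_k\|^2\le q+\epsilon,\qquad H(x_k)\le-\int_0^q\sqrt{\xi''(u)}\,du+\epsilon.$$

Here the noise heats the norm but, to leading order, not the loss. This imbalance carries the iterate along the front.

## 4 Related Works

**Sampling Pareto fronts.** The diffusion behind MOO-LD goes back to Schäffler, Schultz and Weinzierl [15]. The analysis in [14] bounds $\|g^*\|^2$ under strong convexity. SURF [10] and SURFACE [11] steer scalarization weights to control the distribution of points on a front, and the analysis in [10] relies on a convergent solver for the scalarized problems. Our question is which front can be reached when no such solver is available. Continuation methods [6] trace a local front using the fact that $\lambda$ is its normal. Theorem 3.1 does not require the stationary points to form a smooth branch.

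**Optimizing spin glasses.** Subag [19] attains $E(q)$ by following extreme Hessian eigenvectors outward from the origin. We borrow his idea of controlling the bulk spectrum at all points simultaneously. Huang and Sellke proved the scalar hardness results [7, 8], from which Claim 1 of Theorem 3.3 follows by a short reduction. They attain the threshold by message passing built from $\xi$ and an optimal schedule [9].

Applied to weighted sums and prescribed budgets, these methods produce individual points of $\mathcal A$. Our contribution is that a general-purpose multi-objective iteration reaches all of $\mathcal A$. It uses no Hessians, preferences, budgets or schedules, and the model enters only through the choice of its scalar parameters.

**Langevin dynamics.** Sellke [16] proved that low-temperature Langevin dynamics on the sphere reaches the threshold in pure models, and explains why his bounds do not match for mixtures. Our comparison with an Ornstein–Uhlenbeck process on short windows follows his idea. We additionally need the sharp dissipation rate at stable points, with weights that react to the noise. Noise-induced motion along manifolds of equilibria is studied in [12, 13], in fixed dimension and under a spectral gap. Our change of measure is in the spirit of the support theorem [18].

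## 5 Conclusion

With a small jitter of its weights, MOO-LD follows every clear path in objective space. On spin-glass objectives with one loss or one block, it thereby finds every trade-off open to Lipschitz algorithms.

The results concern coverage and do not assert a uniform density on the front. Our bound on the number of runs is exponential in $\beta^{-2}$, and it would be useful to reduce it by interaction between particles. When $m,r\ge2$, we have proved optimality only for weighted sums of the losses.

## A Proofs

Write $g_k=g^*(x_k)$, $\lambda_k=\lambda^*(x_k)$ and $\theta=\sqrt\eta+\beta$. We always take $\alpha\le1$, and $\theta$ small in terms of $n$ and $L$. Constants $C$ do not depend on $\eta,\beta,\alpha,d$. Constants in $O(\cdot)$ may depend on everything except $\alpha$ and $d$.

"W.h.p." means with probability tending to one as $d\to\infty$, with all other parameters fixed. The number of steps does not depend on $d$, so such events may be assumed at all steps at once.

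The first lemma concerns the dynamics. It is uniform over $F$ and the current state. It also holds when the signs $\omega_k$ are drawn from any law that depends on the past.

**Lemma A.1.** *Under Assumption 1:*

1. *Let $U$ satisfy the bounds of Assumption 1, and let $\|x_k\|\le2$. W.h.p., with derivatives evaluated at $x_k$,*
$$U(x_{k+1})-U(x_k)\le-\eta\langle\nabla U,g_k\rangle+\delta\operatorname{tr}\nabla^2U+\beta\sqrt\delta\sum_i\omega_{k,i}\langle\nabla U,\nabla f_i\rangle+C\theta(\delta+\eta\|g_k\|^2).\tag{4}$$
*In particular,*
$$f_i(x_{k+1})-f_i(x_k)\le-\tfrac\eta2\|g_k\|^2+C\sqrt\delta.\tag{5}$$

2. *Fix $M,\rho,\sigma,\eta$. There is an integer $\ell$ such that, for all small $\alpha$, the following holds w.h.p. Suppose $x_k,\dots,x_{k+\ell-1}$ have norm at most $2$, and this window is **quiet**, meaning*
$$D:=\frac1{\ell\alpha}\sum_{j<\ell}\|g_{k+j}\|^2\le M.$$
*Then $\|g_{k+j}\|+\|x_{k+j}-x_k\|=O(\sqrt\alpha)$ for $j<\ell$. If $x_k$ is also $\sigma$-nondegenerate, then $A=\nabla^2f_{\lambda_k}(x_k)$ is not $\sigma$-unstable, and*
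$$D\ge\operatorname{tr}A-\rho.\tag{6}$$

*Proof.* **Claim 1.** Write the step as $a+b$ with $a=\sqrt{2\delta}\zeta_k$. Then $\|b\|\le\eta\|g_k\|+C\beta\sqrt\delta$, and w.h.p. $\|a\|\le2\sqrt\delta$.

Given $x_k$, the variables $\langle\nabla U,\zeta_k\rangle$ and $\langle\zeta_k,\nabla^2U\zeta_k\rangle-\operatorname{tr}\nabla^2U$ are centered with variance $O(1/d)$. Taylor's formula therefore gives, w.h.p.,
$$U(x_k+a)-U(x_k)\le\delta\operatorname{tr}\nabla^2U+C\delta^{3/2},$$
$$U(x_k+a+b)-U(x_k+a)\le\langle\nabla U(x_k),b\rangle+L\|a\|\|b\|+\tfrac L2\|b\|^2.$$
Since $\sqrt\delta\,\eta\|g_k\|\le\sqrt\eta\,(\delta+\eta\|g_k\|^2)$ and $\delta\le\eta$, these add up to (4). Inequality (5) follows from (1).

**Claim 2.** In a quiet window $\|g_{k+j}\|^2\le M\ell\alpha$. Hence $y_j=x_{k+j}-x_k$ has norm $O(\sqrt\alpha)$, and so does $\nabla f_{\lambda_{k+j}}(x_k)$. Nondegeneracy then gives $|\lambda_{k+j}-\lambda_k|=O(\sqrt\alpha)$.

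Let $V$ be the span of the gradients at $x_k$. Taylor expansion shows that
$$g_{k+j}\in Ay_j+V+O(\alpha),\qquad y_{j+1}\in(I-\eta A)y_j+\sqrt{2\delta}\,\zeta_{k+j}+V+O(\alpha).$$
Define $z_0=0$ and $z_{j+1}=(I-\eta A)z_j+\sqrt{2\delta}\zeta_{k+j}$. By induction,
$$g_{k+j}\in Az_j+\mathcal V+O(\alpha),\qquad\mathcal V=V+AV+\dots+A^\ell V.$$
The space $\mathcal V$ is determined by $x_k$ and has dimension at most $n(\ell+1)$. Let $\Pi$ be the projection onto its orthogonal complement. Given $x_k$, the vector $z_j$ is Gaussian, and $\|\Pi Az_j\|^2$ has variance $O(1/d)$ and mean $\alpha\operatorname{tr}\psi_j(A)+O(1/d)$, where
$$\psi_j(t)=2\eta t^2\sum_{i<j}(1-\eta t)^{2i}.$$
Since $\|g_{k+j}\|\ge\|\Pi Az_j\|-O(\alpha)$, w.h.p.
$$D\ge\frac1\ell\sum_{j<\ell}\operatorname{tr}\psi_j(A)-O(\sqrt\alpha).\tag{7}$$

We have $\psi_j\ge0$. For $0<t\le L$,
$$\psi_j(t)=\frac{t\,(1-(1-\eta t)^{2j})}{1-\eta t/2}\ge t-te^{-2\eta tj}\ge t-\min\Big(L,\frac1{\eta j}\Big).$$
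The average of the last minimum over $j<\ell$ tends to zero as $\ell\to\infty$. This proves (6) for large $\ell$ and then small $\alpha$.

For $t\le-\sigma$ we have $\psi_j(t)\ge2\eta\sigma^2j$. If $A$ were $\sigma$-unstable, (7) would give $D\ge\eta\sigma^3(\ell-1)-O(\sqrt\alpha)$. For large $\ell$ and small $\alpha$ this exceeds $M$, a contradiction. ∎

The second lemma concerns the random landscape. For $a\in\mathbb R^{m+r}$, write $a'$ for its first $m$ coordinates and $a''$ for the others.

**Lemma A.2.** *Under Assumption 2, each of the following holds w.h.p.*

1. *Assumption 1 holds with a constant $L$ that depends only on the model.*

2. *Uniformly on $\|x\|\le2$, $\operatorname{tr}\nabla^2H_i(x)=o(1)$. Moreover, given $\rho>0$, let $\sigma$ be small enough. Whenever $\|x\|\le2$, $\lambda=(\mu,\nu)\in\Delta_n$ and $\nabla^2f_\lambda(x)$ is not $\sigma$-unstable,*
$$\nu\cdot v\ge\mathsf e(q(x),v,\mu)-\rho\quad\text{for all }v\in[0,1]^r.\tag{8}$$

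3. *Given $c>0$, let $\sigma$ be small enough. For all $c\le\|x\|\le2$ and all $a,b$ with $|a|,|b|\le1$ and $|a'|,|b'|\ge c$:*
   - *(a) if $\min_s\|x^{(s)}\|\le\sigma$, then $\|\nabla f_a(x)\|>\sigma$;*
   - *(b) if $a'\perp b'$, then $\max(\|\nabla f_a(x)\|,\|\nabla f_b(x)\|)>\sigma$.*

4. *Given $q_0\in(0,1)$, there are $t_0,c_0>0$ such that, for all small $\eta,\beta$ and then all small $\alpha$, a run from $N(0,q_0I_d)$ satisfies*
$$H(x_{k_0})\le-c_0\mathbf 1,\qquad q(x_{k_0})\le q_0w,\qquad\text{at }k_0=\lceil t_0/\eta\rceil.$$

*Proof.* **Claim 1.** A Gaussian tensor of fixed order has Euclidean injective norm $O(\sqrt d)$ w.h.p.; see [7, Proposition 2.3]. Each $H_i$ is a finite sum of such tensors applied to the vectors $x^{(s)}$, which gives the bounds.

For the other claims we record the law of the derivatives at a fixed $x$. The law of $H$ is invariant under rotations within blocks. So we may assume that $x$ vanishes outside one distinguished coordinate in each block. Differentiating the covariance gives two facts about the remaining $d-r$ coordinates, with $q=q(x)$.

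- (G) The vectors $((\nabla H_i(x))_j)_{i\le m}$ are independent over $j$, with law $N(0,\partial_{s(j)}\xi(q))$. The gradients of the $q_s$ vanish in these coordinates.
- (H) The corresponding submatrix of $\nabla^2f_\lambda(x)$ is $W+\operatorname{diag}(2\nu_{s(j)})$. Up to symmetry, $W$ has independent centered Gaussian entries. Their variances are $(1+1_{j=j'})S_{s(j)s(j')}/d$, where $S_{ss'}=\mu^\top\partial_s\partial_{s'}\xi(q)\mu$.

**Claim 2.** We use the standard limit law for matrices of the form (H) [17, 1]. Their spectral measure converges to $\varrho_{q,\lambda}=\sum_sw_s\varrho_s$. The $\varrho_s$ are probability measures whose transforms $\gamma_s(z)=\int(t-z)^{-1}\varrho_s(dt)$ solve
$$2\nu_s-z=\frac1{\gamma_s(z)}+\sum_{s'}S_{ss'}w_{s'}\gamma_{s'}(z),\qquad\operatorname{Im}z>0.\tag{9}$$
Matrices with different parameters can be coupled by rescaling the blocks of one GOE matrix. Hence $\varrho_{q,\lambda}$ is continuous in $(q,\lambda)$, and expected Lipschitz spectral statistics converge uniformly in $(q,\lambda)$.

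Such a statistic deviates from its mean by a fixed amount with probability at most $e^{-\Omega(d^2)}$ [5]. A net of fixed mesh for $(x,\lambda)$ has $e^{O(d)}$ points. Take a union bound, use interlacing to restore the $r$ deleted rows and columns, and use Claim 1 between net points. For each Lipschitz $\varphi$, this gives
$$\sup_{\|x\|\le2,\ \lambda\in\Delta_n}\Big|\operatorname{tr}\varphi(\nabla^2f_\lambda(x))-\int\varphi\,d\varrho_{q(x),\lambda}\Big|\to0\quad\text{in probability}.\tag{10}$$
As $W$ is centered, the choice $\varphi(t)=t$ proves the assertion on traces.

Suppose $\varrho_{q,\lambda}$ is supported in $[0,\infty)$. Then (9) extends to real $z<0$, where $\gamma_s(z)>0$. Multiply it by $v_s$ and sum over $s$. By symmetry of $S$ and the inequality of arithmetic and geometric means,
$$2\nu\cdot v-z\sum_sv_s=\sum_s\Big(\frac{v_s}{\gamma_s}+w_s\gamma_s(Sv)_s\Big)\ge2\sum_s\sqrt{w_sv_s(Sv)_s}=2\,\mathsf e(q,v,\mu).$$
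Letting $z\uparrow0$ gives $\nu\cdot v\ge\mathsf e(q,v,\mu)$.

Now consider the compact set of $(q,\lambda)$, with $\sum_sq_s\le4$, for which $\nu\cdot v\le\mathsf e(q,v,\mu)-\rho$ for some $v\in[0,1]^r$. Take $\varphi(t)=\max(-t,0)$. On this set $\int\varphi\,d\varrho_{q,\lambda}$ is positive and continuous, hence at least some $c>0$. By (10), w.h.p. $\operatorname{tr}\varphi(\nabla^2f_\lambda(x))\ge c/2$ whenever (8) fails. A matrix of norm at most $L$ that is not $\sigma$-unstable has $\operatorname{tr}\varphi\le(1+L)\sigma$. The claim follows for $\sigma<c/(2+2L)$.

**Claim 3.** By Assumption 2, the matrices $\partial_s\xi(q(x))$ are uniformly positive definite on $c\le\|x\|\le2$. Use (G), and bound a probability by the maximal density times the volume of a ball. For fixed $x,a$, the event $\|\nabla f_a(x)\|\le C\sigma$ then has probability at most $(C'\sigma)^{d-r}$. When $a'\perp b'$, the two corresponding events hold together with probability at most $(C'\sigma)^{2(d-r)}$.

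For a given $s$, the pairs $(x,a)$ in (a) have a net of mesh $O(\sigma)$ and size $(C/\sigma)^{d-|I_s|+n}$. The triples in (b) have one of size $(C/\sigma)^{d+2n}$. None of these constants depends on $\sigma$, so both union bounds tend to zero when $\sigma$ is small. Claim 1 extends the conclusion from the nets to all points.

**Claim 4.** In probability, $H(x_0)\to0$ and $q(x_0)\to q_0w$. The distinguished coordinates of $\nabla H_i(x_0)$ have bounded variance. So (G) gives, uniformly in $\lambda\in\Delta_n$,
$$\|\nabla f_\lambda(x_0)\|^2\to\sum_sw_s\big(\mu^\top\partial_s\xi(q_0w)\mu+4q_0\nu_s^2\big).$$
Thus $\|g^*(x_0)\|\ge2c$ w.h.p., for some $c>0$.

The function $\|g^*\|$ is a minimum of $L$-Lipschitz functions. In $k_0$ steps the iterate moves by at most $L(t_0+\eta)+O(\sqrt\alpha)$. For small $t_0$, $\eta\le t_0$ and small $\alpha$, we therefore have $\|g_k\|\ge c$ during these steps. By (5), every objective drops by at least $t_0c^2/2-O(\sqrt\alpha)$. Take $c_0=t_0c^2/4$. ∎

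**Proof of Theorem 3.1.** We bias the signs so that the run follows $y$, and then bound the cost of the bias. We may assume that $\epsilon$ is so small that
$$\sqrt{2\epsilon}\le\sigma,\qquad\epsilon+4L\sqrt{2n\epsilon}/\sigma\le\sigma.\tag{11}$$
Put $K=2L/\epsilon$, $h_i=\operatorname{tr}\nabla^2f_i$ and $\Gamma_{ii'}=\langle\nabla f_i,\nabla f_{i'}\rangle$. Divide time into windows of $\ell$ steps.

*The control.* At the start $k$ of a window, evaluate $h$ and $\Gamma$ at $x_k$, and set
$$u=u_k=F(x_k)-y(k\delta),\qquad v=\dot y(k\delta)-Ku.$$
We choose a vector $c\in\mathbb R^n$ for this window. If $u\le\epsilon\mathbf 1$ fails, take $c=0$. Otherwise let $\hat\lambda$ minimize $\frac12\lambda^\top\Gamma\lambda-\lambda\cdot u$ over $\Delta_n$. Its optimality condition is
$$\Gamma\hat\lambda-u\ge\Theta\mathbf 1,\qquad\Theta=\|\nabla f_{\hat\lambda}(x_k)\|^2-\hat\lambda\cdot u.$$

*Case 1: $\Theta\ge\epsilon$.* Take $c=-K\hat\lambda$. Since $K\epsilon=2L$,
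$$h+\Gamma c\le v.\tag{12}$$

*Case 2: $\Theta<\epsilon$.* Then $\|\nabla f_{\hat\lambda}\|^2\le2\epsilon$ and $\hat\lambda\cdot u\ge-\epsilon$. So $(x_k,\hat\lambda)$ is a $\sigma$-contact with $y(k\delta)$, and $x_k$ is $\sigma$-nondegenerate. As $\|g_k\|\le\|\nabla f_{\hat\lambda}\|$, we get $|\lambda_k-\hat\lambda|\le2\sqrt{2\epsilon}/\sigma$. By (11) and $|u|\le2L\sqrt n$, the pair $(x_k,\lambda_k)$ is also a $\sigma$-contact.

The form $\Gamma$ is at least $\sigma^2$ on $\mathbf 1^\perp$. Hence there is $c\perp\mathbf 1$, with $|c|\le|v-h|/\sigma^2$, such that $h+\Gamma c-v$ is a multiple of $\mathbf 1$. Pairing with $\lambda_k$ identifies the multiple:
$$h+\Gamma c=v+\big(\lambda_k\cdot h-\lambda_k\cdot v+\langle g_k,\nabla f_c(x_k)\rangle\big)\mathbf 1.\tag{13}$$

In all cases $|c|$ and $|v|$ are bounded in terms of $n,L,\sigma,\epsilon$.

*The biased law.* Let $\mathbb Q$ be the law under which the signs in each window are conditionally independent with means $\sqrt\delta\,c_i/\beta$. This is well defined for small $\alpha$. The Gaussian noise is unchanged. Under $\mathbb Q$, the process
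$$Z_k=\beta\sqrt\delta\sum_{j<k}\Gamma(x_j)\big(\omega_j-\sqrt\delta\,c/\beta\big)$$
is a martingale. Here $c$ is the control of the current window, and the sum ends when the run stops. By Doob's inequality,
$$\bar Z:=\max_{k\le1/\delta}|Z_k|\le C\beta$$
with $\mathbb Q$-probability at least $3/4$. We work on this event and on the events of Lemma A.1.

*One window.* Consider a complete window with $u_k\le\epsilon\mathbf 1$. Summing (4) and using (1),
$$F(x_{k+\ell})-F(x_k)-(Z_{k+\ell}-Z_k)\le\ell\delta\big(C\theta-(1-C\theta)D\big)\mathbf 1+\delta\sum_{j<\ell}\big(h(x_{k+j})+\Gamma(x_{k+j})c\big).\tag{14}$$
We may assume $C\theta\le1/2$. Choose $M$, depending only on $n,L,\sigma,\epsilon$, so that the right side is at most $\ell\delta v$ whenever $D>M$.

If $D\le M$, then $h$ and $\Gamma$ vary by $O(\sqrt\alpha)$ in the window. The right side of (14) is then at most
$$\ell\delta\Big(h+\Gamma c+\big(-D+C\theta(M+1)+O(\sqrt\alpha)\big)\mathbf 1\Big).$$
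In Case 1 we use (12) and $D\ge0$.

In Case 2, Claim 2 of Lemma A.1 gives $D\ge\lambda_k\cdot h-\rho$ and shows that $\nabla^2f_{\lambda_k}(x_k)$ is not $\sigma$-unstable. Since the path is clear, $\lambda_k\cdot\dot y(k\delta)\ge0$, and so $-\lambda_k\cdot v\le K\max_iu_i$. Insert these bounds in (13), where $\|g_k\|=O(\sqrt\alpha)$. The heating term $\lambda_k\cdot h$ is canceled by $D$.

Finally, $y$ changes over the window by $\ell\delta\,\dot y(k\delta)+O(\delta^2)$. With $\kappa=K\ell\delta$, every case gives
$$u_{k+\ell}\le(1-\kappa)u_k+\kappa\big(\max_iu_{k,i}\big)_+\mathbf 1+Z_{k+\ell}-Z_k+\rho'\ell\delta\,\mathbf 1,\tag{15}$$
where $\rho'=\rho+C\theta(M+1)+O(\sqrt\alpha)$.

*All windows.* Take $\rho=\epsilon/8$ and choose $\theta_0$ small. Given $\eta$ and $\beta$, take $\ell$ from Lemma A.1, and then take $\alpha$ small. In this order we can ensure
$$\kappa\le1,\qquad\rho'\le\epsilon/4,\qquad(2K+1)\bar Z\le\epsilon/4.$$
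Let $Y_k=(\max_i(u_k-Z_k)_i)_+$, so that $Y_0=0$. Inequality (15) gives
$$Y_{k+\ell}\le Y_k+(2K\bar Z+\rho')\ell\delta.$$
By induction, $u_k\le((2K+1)\bar Z+\rho')\mathbf 1\le\frac\epsilon2\mathbf 1$ at every window start with $k\delta\le1$. Within any window, complete or not, (5) shows that $u$ rises by at most $O(\sqrt\alpha)$. So the event $\mathcal E$ in the theorem has $\mathbb Q(\mathcal E)\ge1/2$ for large $d$.

*The cost.* A sign with mean $b$ has relative entropy at most $b^2$ with respect to a uniform sign. Over at most $1/\delta$ steps, the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C/\beta^2$. The entropy inequality
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$
yields $\mathbb P(\mathcal E)\ge\frac14e^{-2C/\beta^2}$. ∎

**Proof of Theorem 3.2.** It suffices to reach accuracy $C\epsilon$ for small $\epsilon$, with $C$ depending only on the model. Choose a finite $\epsilon$-net of $\mathcal A$. We build a clear path for each net point $(e,\Phi(1))$.

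*The path.* For small $q_0$, common to all net points, approximate $\Phi$ in $C^1$ by a smooth $\Psi$ with $\Psi(0)=q_0w$ and all $\Psi_s'>0$. Define $E_\Psi$ and $\mathcal K_\Psi$ by the same formulas as for schedules. By continuity of $\mathsf e$, we can arrange that $\Psi(1)$ is within $\epsilon$ of $\Phi(1)$, and that $\mathcal K_\Psi$ is within Hausdorff distance $\epsilon$ of $\mathcal K_\Phi$.

Some Pareto optimal point of $\mathcal K_\Psi$ is then at most $e+\epsilon\mathbf 1$. By convexity, it minimizes a linear form $\bar\mu\in\Delta_m$ on $\mathcal K_\Psi$. The matrices $\Xi_s(t)=\Xi_s(\Psi(t),\Psi'(t))$ are positive definite by Assumption 2. So $E_\Psi$ is differentiable at $\bar\mu$, and the minimizer is $-\nabla E_\Psi(\bar\mu)$.

With $c_0$ from Claim 4 of Lemma A.2, define the smooth path $y(t)=(e(t),\Psi(t))$ by
$$e(t)=-c_0\mathbf 1-(1-\epsilon)\int_0^t\sum_s\frac{\Xi_s(\tau)\bar\mu}{\sqrt{\bar\mu^\top\Xi_s(\tau)\bar\mu}}\,d\tau.$$
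Then $y(1)\le(e,\Phi(1))+C\epsilon\mathbf 1$, and $\bar\mu\cdot e(t)\le-c_0$ for all $t$.

We show that for small $\sigma$, this path is $\sigma$-clear w.h.p. In this part of the proof, positive constants $c,C$ may depend on the path, but not on $\sigma$, $\rho$ or $d$. Let $(x,\lambda)$ be a $\sigma$-contact with $y(t)$, and write $\lambda=(\mu,\nu)$.

*Basic bounds.* We have $\bar\mu\cdot H(x)\le-c_0+\sigma$ and $H(0)=0$, so $\|x\|\ge c$. The definition of a contact also gives
$$q_s(x)\le\Psi_s(t)+\sigma,\qquad\nu_s\big(\Psi_s(t)-q_s(x)\big)\le2\sigma.\tag{16}$$
Next, $|\mu|\ge c$. Indeed, if $\sum_i\mu_i\le1/2$, then some $\nu_s\ge1/(2r)$, and (16) gives $q_s(x)\ge q_0w_s/2$. The bound on $|\mu|$ follows from
$$\sigma\ge\|\nabla f_\lambda(x)\|\ge2\nu_s\sqrt{q_s(x)}-C|\mu|.$$

*Nondegeneracy.* By Claim 3(a) of Lemma A.2, $\min_s\|x^{(s)}\|\ge c$. Suppose that $a\perp\mathbf 1$ is a unit vector with $\|\nabla f_a(x)\|<\sigma$. Choose $\tau$ so that $b=a-\tau\lambda$ has $b'\perp\mu$. Then $|\tau|\le C$ and $\|\nabla f_b(x)\|\le C\sigma$.

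We also have $|\tau|=|\mathbf 1\cdot b|\le\sqrt n|b|$, and hence $1=|a|\le(1+\sqrt n)|b|$. Thus $c\le|b|\le C$. The gradients of the $q_s$ are orthogonal and bounded below in norm, so
$$C\sigma\ge\|\nabla f_b(x)\|\ge c|b''|-C|b'|.$$
For small $\sigma$ this forces $|b'|\ge c$. The pair $\lambda,b/|b|$ now contradicts Claim 3(b) once $\sigma$ is small enough. So $x$ is $\sigma$-nondegenerate.

*Direction.* Suppose $\nabla^2f_\lambda(x)$ is not $\sigma$-unstable. Apply (8) with $v$ the $s$-th basis vector. For small $\rho$,
$$\nu_s\ge\sqrt{w_s\,\mu^\top\partial_s^2\xi(q(x))\mu}-\rho\ge c.$$
By (16), $|q(x)-\Psi(t)|\le C\sigma$. Apply (8) again, with $v$ proportional to $\Psi'(t)$:
$$\nu\cdot\Psi'(t)\ge\mathsf e(\Psi,\Psi',\mu)-C(\rho+\sqrt\sigma).$$
Cauchy–Schwarz for each form $\Xi_s(t)$ gives $\mu\cdot\dot e(t)\ge-(1-\epsilon)\,\mathsf e(\Psi,\Psi',\mu)$. Therefore
$$\lambda\cdot\dot y(t)\ge\epsilon\,\mathsf e(\Psi,\Psi',\mu)-C(\rho+\sqrt\sigma).$$
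Since $\mathsf e(\Psi,\Psi',\mu)\ge c$, the right side is positive when $\rho$ and then $\sigma$ are small. The path is clear.

*Conclusion.* Choose one $\sigma$ and one $L$ for the finitely many paths. Take $\eta,\beta,\alpha$ that satisfy both Theorem 3.1 and Claim 4 of Lemma A.2. After $k_0$ steps, w.h.p. $F(x_{k_0})\le y(0)$. Apply Theorem 3.1 from this point.

On its event, $\|x_k\|^2\le\sum_s\Psi_s(1)+r\epsilon<4$, so the run is not stopped. After $N=k_0+\lfloor1/\delta\rfloor$ steps it dominates the net point up to $C\epsilon$.

Thus, w.h.p. over $H$, each run succeeds for a given net point with conditional probability at least $p=\frac18e^{-C_0/\beta^2}$. Choose $R$ so that $(1-p)^R$ times the size of the net is below $\epsilon/2$. ∎

**Proof of Theorem 3.3.** **Claim 1.** We use the following theorem of Huang and Sellke, written in our normalization. For a scalar model ($m=1$) without external field, a Lipschitz algorithm with budget $a$ satisfies
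$$H(\hat x)\ge-\sup_{\Phi(1)=a}E_\Phi(1)-\epsilon$$
except with exponentially small probability, uniformly over algorithms with a given Lipschitz constant. This is [8, Theorem 1], with the zero-field formula (1.8) and the rescaling in Remark 1.2 of that paper.

Fix $\mu\in\Delta_m$. After an orthogonal change of coordinates in each $G_{j_1\dots j_p}$, the function $\mu\cdot H$ is a scalar model with mixture $\mu^\top\xi\mu$ that involves only the first coordinates. Conditionally on the other coordinates, the algorithm is Lipschitz in these. Hence, w.h.p.,
$$\mu\cdot H(\hat x)\ge-\sup_{\Phi(1)=a}E_\Phi(\mu)-\epsilon/2.\tag{17}$$
This proves the assertion on weighted sums, and the case $m=1$.

If $r=1$, then by (3) the set $\mathcal K_\Phi$ depends only on $a$. Apply (17) on a finite net of $\Delta_m$, and use that $H$ is bounded. W.h.p.,
$$\mu\cdot(H(\hat x)+\epsilon\mathbf 1)\ge\min_{e\in\mathcal K_\Phi}\mu\cdot e\quad\text{for all }\mu\in\Delta_m.$$
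By convex separation, $H(\hat x)+\epsilon\mathbf 1\in\mathcal K_\Phi+\mathbb R_+^m$.

**Claim 2.** For a scalar model with one block and $(\xi'')^{-1/2}$ concave on $(0,1]$, the minimum on the unit sphere converges in probability to $-\int_0^1\sqrt{\xi''}$; see [2, Proposition 2] and [19]. By rescaling, the minimum on $\|x\|^2=q\le1$ converges to $-\int_0^q\sqrt{\xi''}$.

Let $\phi_i=(\xi_{ii}'')^{-1/2}$. Then
$$(\mu^\top\xi''\mu)^{-1/2}=\Big(\sum_i\mu_i^2\phi_i^{-2}\Big)^{-1/2}.$$
A power mean of exponent $-2$ is concave and nondecreasing, so this function of $q$ is concave. The scalar result therefore applies to every $\mu\cdot H$.

Use it on a finite net of pairs $(q,\mu)$, and extend by Claim 1 of Lemma A.2. W.h.p.,
$$\mu\cdot H(x)\ge-\int_0^{\|x\|^2}\sqrt{\mu^\top\xi''(q)\mu}\,dq-\epsilon\quad\text{for all }\|x\|\le1,\ \mu\in\Delta_m.$$
Separation and (3) finish the proof. ∎

**Proof of Theorem 3.4.** Choose $q_0\le\epsilon$ with $E(q_0)\le\epsilon/2$. By Claim 4 of Lemma A.2, w.h.p. $H(x_{k_0})\le-c_0$ and $q(x_{k_0})\le q_0$. There is $q_1>0$ such that $H(x)\le-c_0/2$ implies $q(x)\ge2q_1$.

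Let $B$ be a $C^3$ function on $[0,9]$ that equals $E$ on $[q_1,9]$, and put $U=H+B(q)$. After enlarging $L$, this function satisfies Assumption 1. Write $b=\sqrt{\xi''(q)}$. Where $2q_1\le q\le4$, inequality (1) and Claim 2 of Lemma A.2 give
$$\langle\nabla U,g^*\rangle\ge(1+b)\|g^*\|^2,\qquad\operatorname{tr}\nabla^2U=2b+o(1),\qquad\operatorname{tr}\nabla^2H=o(1).$$

Consider a complete window that starts with $H(x_k)\le-c_0$. By (5), $H\le-c_0/2$ throughout the window when $\alpha$ is small. Choose $M$ so large that, by (4), both $H$ and $U$ drop by at least $\ell\delta$ whenever $D>M$.

Suppose instead that the window is quiet. Since $g_k$ lies on the segment between the two gradients,
$$\|\nabla q-\nabla H\|\ge\|\nabla q-g_k\|\ge2\sqrt{q_1}-O(\sqrt\alpha).$$
So $x_k$ is $\sigma$-nondegenerate for small $\sigma$. By Claim 2 of Lemma A.1, the Hessian with weights $\lambda_k=(1-\nu,\nu)$ is not $\sigma$-unstable. Then (8) gives $\nu\ge(1-\nu)b-\rho$, and (6) gives
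$$D\ge2\nu-2\rho\ge\frac{2b}{1+b}-4\rho.$$
Summing (4) over the window yields
$$U(x_{k+\ell})-U(x_k)\le\rho'\ell\delta,\qquad H(x_{k+\ell})-H(x_k)\le-\Big(\frac{2b}{1+b}-\rho'\Big)\ell\delta,$$
where $\rho'=C\rho+C\theta(M+1)+O(\sqrt\alpha)$.

Let $c_1\in(0,1)$ be the value of $b/(1+b)$ at $q_1$, and let $t_1=2L/c_1$. The constants $c_1,t_1,M$ do not depend on $\rho,\eta,\alpha$. Choose $\rho,\sigma,\eta,\ell,\alpha$, in this order, so that $\rho'\le\min(c_1,\epsilon/(4t_1))$.

Every complete window then lowers $H$ by at least $c_1\ell\delta$. This preserves the condition $H\le-c_0$ at window starts. Since $H\ge-L$, the run must leave the ball of radius $2$ within $t_1/\delta$ steps after $k_0$. Up to that time,
$$H(x_k)+E(q(x_k))=U(x_k)\le E(q_0)+\rho't_1+O(\sqrt\alpha)\le\epsilon.$$

For small $\eta$ and $\alpha$, one step changes $q$ by at most $\epsilon$. Given $q\in[0,1]$, the first $k\ge k_0$ with $q(x_k)\ge q$ therefore satisfies $q(x_k)\le q+\epsilon$ and $H(x_k)\le-E(q)+\epsilon$. ∎
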